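# Can a Pushed-Forward Measure Converge Faster Than Its Polynomial Chaos Surrogate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be analytic on $[-1,1]^d$, let $\varrho$ be a product of Jacobi measures, and let $g_N$ be the tensor-product polynomial chaos approximation of $f$, by Galerkin projection or by Gauss collocation. The Wasserstein distance $W_p(f_*\varrho,(g_N)_*\varrho)$ is known to decay at least at the exponential rate of $\|f-g_N\|$. We ask whether it can decay at a larger rate. For $d=1$ it never does. For $d\ge2$ and $p<\infty$ it does under a geometric condition, which holds for an open set of rational functions of two variables. For the Galerkin method the ratio of the two rates is at most $2$ in every dimension. When $\varrho$ is uniform and $d\geq 2$, every ratio in $[1,2]$ occurs for both methods. When $\varrho$ is uniform and $d\ge4$, collocation can break the Galerkin barrier: its ratio can exceed any number below $4$.

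## 1. Introduction

### 1.1. Problem formulation

Let $\Omega=[-1,1]^d$ carry a product $\varrho$ of Jacobi probability measures $c(1-x)^\alpha(1+x)^\beta dx$ with $\alpha,\beta>-1$. Let $f:\Omega\to\mathbb R$ be a quantity of interest. In uncertainty quantification (UQ), $f$ is often replaced by a generalized polynomial chaos (gPC) surrogate $g_N=\Pi_Nf$, a polynomial of degree less than $N$ in each variable. In the *Galerkin* method, $\Pi_N$ is the orthogonal projection in $L^2(\varrho)$. In the *collocation* method, it is interpolation on the tensor grid of Gauss points. The measure $\mu=f_*\varrho$ is then approximated by $\nu_N=(g_N)_*\varrho$.

Define the *rate* of a sequence $\varepsilon_N$ to be $\liminf(-N^{-1}\log|\varepsilon_N|)$, and put
$$\gamma=\gamma(f):=\operatorname{rate}\|f-g_N\|_2,\qquad \Gamma_p=\Gamma_p(f):=\operatorname{rate}W_p(\mu,\nu_N),\quad 1\le p\le\infty .$$
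Sagiv [7] proved that $W_p(f_*\varrho,g_*\varrho)\le\|f-g\|_p$. For analytic $f$ this gives
$$\Gamma_1\ge\Gamma_p\ge\Gamma_\infty\ge\gamma>0 .$$
Is $\Gamma_p=\gamma$, or can the measure converge exponentially faster than the surrogate that produces it?

### 1.2. Motivation

The lower bounds in [7] are in terms of moments, for example $W_1(\mu,\nu_N)\ge|\mathbb Ef-\mathbb Eg_N|$. They cannot show that $\Gamma_p=\gamma$: by orthogonality or by the exactness of Gauss quadrature, each fixed moment converges with rate at least $2\gamma$. Since $W_1$ tests all Lipschitz functions, one might expect none of this gain to survive. Consider, however,
$$f_1(x,y)=\frac{1+y}{5+y^2-4x},\qquad f_2(x,y)=\frac{1+xy}{5+y^2-4x}. \tag{1}$$
These functions have the same poles, and $\gamma=\log2$ for both. We will show that $\Gamma_1(f_1)>\log 2$, whereas $\Gamma_1(f_2)=\log2$. Both statements are stable under perturbation of the coefficients.

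The reason is geometric. In both cases the error $f-g_N$ concentrates near the segment $y=0$ and oscillates along it. The level curves of $f_1$ cut across these oscillations and average them out. One level curve of $f_2$ is tangent to the crests.

### 1.3. Relevant literature

The inequality of [7] was extended to general maps by Baptista, Hosseini, Kovachki, Marzouk, and Sagiv [1, Theorem 3.1] and by Westermann and Zech [11, Theorem D.1]. Convergence of pushed-forward densities was studied in [2, 3], and for gPC in [8]. These estimates control the error in the measure by a norm of $f-g_N$, so they do not give a rate above $\gamma$.

In the other direction, it is classical that $W_p(f_*\varrho,g_*\varrho)=\|f-g\|_p$ when $f$ and $g$ are increasing functions of one variable. We know of no earlier sharp lower bound for gPC without monotonicity, and of no earlier example with $\Gamma_p>\gamma$.

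Our upper bounds draw on three known ideas. The first is the doubled rate of Gauss quadrature [10, Ch. 19]. The second is that integration in a monotone variable smooths a distribution function, as in preintegration methods [4]. The third is that integration along level sets suppresses oscillations with non-stationary phase [5, Chs. 7–8].

### 1.4. Bernstein ellipses

Let $E_a=\{\cos\theta:|\operatorname{Im}\theta|<a\}$, the ellipse with semi-axes $\cosh a$ and $\sinh a$. A *fiber* is a segment parallel to an axis that joins two opposite faces of $\Omega$. We call $f$ *analytic* if it extends holomorphically to a neighborhood of $\Omega$.

Both methods satisfy $\|\Pi_Nh\|_2\le\|h\|_\infty$, and polynomials of degree less than $N$ satisfy $\|P\|_\infty\le N^{O(1)}\|P\|_2$. Hence the Lebesgue constants are $N^{O(1)}$. For continuous $f$, it follows that $\gamma(f)$ is the rate of best uniform approximation, so it is the same for both methods. Bernstein's theorem [10, Ch. 8], applied in one variable at a time, gives
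$$\gamma(f)=\sup\{a:\text{the restrictions of } f \text{ to all fibers extend to } E_a \text{ with a common bound}\}. \tag{2}$$
Moreover, $\gamma>0$ exactly when $f$ is (almost everywhere equal to) an analytic function. In that case $\|f-g_N\|_\infty$ also has rate $\gamma$.

### 1.5. Structure of the paper

Section 2 states the results and Section 3 proves them. Section 4 treats the examples (1) and lists open questions. The symbols $\lesssim$ and $\approx$ denote one-sided and two-sided bounds with constants independent of the degree.

## 2. Main results

Unless a method is named, each statement holds for both.

### 2.1. Lower bounds

If $d=1$ and $f$ is not monotone, the errors on different branches of $f^{-1}$ could in principle cancel. Our first theorem shows that this never improves the rate.

**Theorem 1.** *Let $d=1$, let $f$ be analytic, and let $1<R<e^{\gamma}$. Then*
$$\|f-g_N\|_2\lesssim\sup_{n\ge N}R^{\,n-N}W_1(\mu,\nu_n),$$
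*with a constant depending on $f$, $\varrho$ and $R$. In particular, $\Gamma_p=\gamma$ for all $1\le p\le\infty$.*

For the Galerkin method there is a bound in every dimension, and it needs no smoothness.

**Theorem 2.** *For the Galerkin method, any $d\geq1$ and any $f\in L^2(\varrho)$, we have $\gamma\le\Gamma_1\le2\gamma$.*

The two theorems give a Bernstein theorem for measures. For the Galerkin method with $d=1$ and $a>0$, a function $f\in L^2(\varrho)$ has a version holomorphic in $E_a$ if and only if $\limsup W_1(\mu,\nu_N)^{1/N}\le e^{-a}$.

### 2.2. Upper bounds

Let $f$ be analytic with $\gamma<\infty$. Call a fiber $[-1,1]\times\{v\}$ *easy* if $f$ extends holomorphically to a neighborhood of $\overline{E_\gamma}\times\{v\}$ in $\mathbb C^d$, and *hard* otherwise. Use the same terms in the other directions. By (2) and compactness, at least one fiber is hard. We write points of $\Omega$ as $(x,y,w)$ with $w\in[-1,1]^{d-2}$.

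**Theorem 3.** *Let $d\ge2$, and suppose that the only hard fiber is $\ell=[-1,1]\times\{(y_0,w_0)\}$, with $|y_0|<1$. Suppose that for some $L,\delta>0$, the function $f$ extends holomorphically to a neighborhood of*
$$\{(x,y,w)\in\mathbb C^2\times[-1,1]^{d-2}:\ |y-y_0|<\delta,\ |w-w_0|<\delta,\ x\in E_{\gamma-L|\operatorname{Im}y|}\},$$
*and that*
$$|\partial_yf|>L\sqrt{1-x^2}\,|\partial_xf|\quad\text{on }\ell. \tag{3}$$
*Then $\Gamma_p>\gamma$ for all $1\le p<\infty$.*

When the nearest singularity is a real simple pole, the criterion simplifies. It is then also necessary, apart from degenerate cases.

**Theorem 4.** *Let $d=2$, and suppose that the only hard fiber is $\ell=[-1,1]\times\{y_0\}$, with $|y_0|<1$. Suppose that $f=U(x,y)/(\xi(y)-x)$ near $\overline{E_\gamma}\times\{y_0\}$, where $U$ and $\xi$ are holomorphic and real for real arguments, and*
$$\xi(y_0)=\cosh\gamma,\qquad \xi'(y_0)=0<\xi''(y_0),\qquad U(\xi(y_0),y_0)\ne0 .$$

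*(i) If $\partial_yf$ has no zero on $\ell$, then $\Gamma_p>\gamma$ for $1\le p<\infty$.*

*(ii) If $t_0$ is a regular value of $\theta\mapsto f(\cos\theta,y_0)$ and $\partial_yf$ has exactly one zero on $\ell\cap\{f=t_0\}$, then $\Gamma_p=\gamma$ for $1\le p\le\infty$.*

The whole range allowed by Theorem 2 is attained.

**Theorem 5.** *Let $d\ge2$ and let $\varrho$ be uniform. For every $a>0$ and $\kappa\in[1,2]$ there is an analytic $f$ with $\gamma=a$ and $\Gamma_p=\kappa a$ for all $1\le p\le\infty$. For $1<\kappa<2$ one can take*
$$f(x,s)=s+\frac{1-s^2}{2}\cdot\frac{\cosh a-\cosh((\kappa-1)a)}{\cosh a-x}.$$

Finally, Theorem 2 is false for collocation.

**Theorem 6.** *Let $d\ge4$, let $\varrho$ be uniform, and let $0<\sigma\le1/30$. There is an analytic $f$ such that, for the collocation method,*
$$\gamma=\operatorname{arcsinh}\sigma,\qquad \Gamma_p\ge\operatorname{arcsinh}4\sigma\quad(1\le p\le\infty).$$

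The ratio $\operatorname{arcsinh}4\sigma/\operatorname{arcsinh}\sigma$ exceeds $3.9$, and tends to $4$ as $\sigma\to0$. Collocation is never more accurate than the Galerkin method in $L^2$. For this $f$, it nevertheless gives an exponentially more accurate measure.

## 3. Proofs of main results

### 3.1. Preliminaries

In one variable, let $p_n$ be the orthonormal Jacobi polynomials and put
$$D(z)=(1-z)^{\alpha+1/2}(1+z)^{\beta+1/2}=\sum_{j\ge0}d_jz^j .$$
This function lies in $H^2$, has no zeros in the unit disc, and has $d_0=1$. By [9, Theorems 8.21.7–8], there are $c_0,c_1>0$ such that
$$p_n\Big(\frac{z+z^{-1}}2\Big)=\frac{c_0z^n}{D(1/z)}(1+o(1))\quad\text{locally uniformly in }|z|>1, \tag{4}$$
$$p_n\,d\varrho=\big(c_1\operatorname{Re}[e^{in\theta}D(e^{i\theta})]+o(1)\big)\,d\theta,\qquad x=\cos\theta. \tag{5}$$
The error in (5) tends to zero locally uniformly in $(0,\pi)$. It also tends to zero in $L^1(0,\pi)$, since $\int_B|p_n|d\varrho\le\varrho(B)^{1/2}$. When integrating (5) against a function of $x$, we drop the real part by extending the integral to $\mathbb T=\mathbb R/2\pi\mathbb Z$.

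By orthogonality,
$$q_n(\xi):=\int\frac{p_n(x)}{\xi-x}\,d\varrho=\frac1{p_n(\xi)}\int\frac{p_n(x)^2}{\xi-x}\,d\varrho. \tag{6}$$
Thus $|q_n|\lesssim e^{-bn}$ outside $E_b$, and $q_n(\cosh b)\approx1/p_n(\cosh b)\approx e^{-bn}$ locally uniformly in $b>0$.

For both methods we write the error as
$$h-\Pi_Nh=\sum_{n\ge N}p_nr_n. \tag{7}$$
For the Galerkin method, $r_n=\int hp_n\,d\varrho$. For collocation, $r_n=0$ when $n>N$, and Hermite's formula gives
$$r_N(x)=\frac1{2\pi i}\oint\frac{h(\xi)}{p_N(\xi)}\frac{d\xi}{\xi-x}. \tag{8}$$
If $h$ is holomorphic in $E_a$ and $0<b<a$, then Bernstein's theorem in the first case, and (4) in the second, give
$$\sup_{E_b}|r_n|\lesssim e^{-bn}\sup_{E_a}|h|. \tag{9}$$
For $h=1/(\xi-x)$ we have $r_n=q_n(\xi)$ and $r_N=h/p_N(\xi)$, respectively. Note also that $p_Nr_N$ equals $\Pi_{N+1}h-\Pi_Nh$ for the Galerkin method and $h-\Pi_Nh$ for collocation.

**Lemma 7.** *For every bounded Lipschitz function $\psi:\mathbb R\to\mathbb C$,*
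$$\Big|\int\psi(f)(f-g)\,d\varrho\Big|\le\|\psi\|_\infty W_1(f_*\varrho,g_*\varrho)+\tfrac12\operatorname{Lip}(\psi)\|f-g\|_2^2 .$$

*Proof.* Let $\phi'=\psi$. Then $|\int(\phi(f)-\phi(g))d\varrho|\le\|\psi\|_\infty W_1$. Apply Taylor's formula. ∎

### 3.2. Proof of Theorem 1

The inequality implies the last assertion. Indeed, if $W_1(\mu,\nu_n)\lesssim e^{-cn}$ with $c>\gamma$, it would give $\|f-g_N\|_2\lesssim e^{-cN}$. To prove the inequality, we may assume that $f$ is not a polynomial. Write
$$F(\theta)=f(\cos\theta)=a_0+\sum_{n\ge1}a_n(e^{in\theta}+e^{-in\theta}),\qquad a_nR^n\to0 .$$

*Step 1: Reduction to a limit.* Call $m\geq1$ a *peak* if $a_m\ne0$ and $|a_{m+j}|\le R^{-j}|a_m|$ for all $j\ge0$. Given $N$, a maximizer $m$ of $|a_n|R^n$ over $n\ge N$ is a peak, and
$$\|f-g_N\|_2\le4\sum_{n\ge N}|a_n|\lesssim R^{m-N}|a_m| .$$
It therefore suffices to prove $|a_m|\lesssim\sup_{n\ge m}W_1(\mu,\nu_n)$ for all large peaks. Suppose instead that along a sequence of peaks $m\to\infty$,
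$$\sup_{n\ge m}W_1(\mu,\nu_n)=o(|a_m|). \tag{10}$$

Let $2\pi/k$ be the least period of $F$. Then $a_n=0$ unless $k\mid n$, and in particular $k\mid m$. Along a subsequence, $a_{m+j}/a_m\to A_j$ for all $j\ge0$, where
$$A_0=1,\qquad|A_j|\le R^{-j},\qquad A_j=0\ \text{ unless }k\mid j .$$
A function $H=\sum h_jz^j$ holomorphic in the unit disc acts on sequences that are $O(R^{-n})$ by $(H\cdot A)_n=\sum_jh_jA_{n+j}$. This action satisfies $H_1\cdot(H_2\cdot A)=(H_1H_2)\cdot A$. Put $B=D\cdot A$ and $C=D^2\cdot A$.

Fix $l\ge0$ and let $N=m+l$. We claim that $r_N(\cos\theta)/a_m$ converges uniformly to a positive constant times
$$b_l(\theta)=B_l\quad\text{(Galerkin)},\qquad b_l(\theta)=\sum_{j\in\mathbb Z}B_{l+|j|}e^{ij\theta}\quad\text{(collocation)}.$$
In computing $r_N$ we may discard the terms of $F$ with $n<N$. The Galerkin case then follows from (5). For collocation, use (8) with $\xi=(z+z^{-1})/2$ on a circle $1<|z|<R$. By (4), the remaining tail of $f$, divided by $a_mp_N(\xi)$, converges to $c_0^{-1}D(1/z)\sum_{j\ge0}A_{l+j}z^j$. For $j\geq 0$, the coefficient of $z^j$ in this limit is $B_{l+j}/c_0$. The claim follows because
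$$\frac{d\xi}{\xi-\cos\theta}=\sum_{j\in\mathbb Z}z^{-|j|}e^{ij\theta}\,\frac{dz}z .$$

Let $\psi_m$ be uniformly bounded functions with $\operatorname{Lip}(\psi_m)=O(m)$. We have $\|f-g_n\|_2\lesssim|a_m|$ for $n\ge m$, and $ma_m\to0$. Hence Lemma 7 and (10) give $\int\psi_m(f)p_Nr_N\,d\varrho=o(|a_m|)$. By (5),
$$\int_{\mathbb T}\psi_m(F(\theta))e^{im\theta}\Phi_l(\theta)\,d\theta\to0,\qquad\Phi_l(\theta):=e^{il\theta}D(e^{i\theta})b_l(\theta). \tag{11}$$

*Step 2: Separating the branches.* Remove from $\mathbb T$ the finitely many preimages of the critical values of $F$. Let $J$ be one of the remaining arcs, and let $\vartheta=(F|_J)^{-1}$. For $\chi\in C_c^\infty(J)$, take
$$\psi_m(t)=\chi(\vartheta(t))e^{-im\vartheta(t)}$$
on $F(J)$, and $\psi_m=0$ elsewhere. Then (11) is a finite sum of integrals over arcs, each with phase $m(\theta-\vartheta(F(\theta)))$.

If the analytic function $\theta-\vartheta(F(\theta))$ is nonconstant on an arc, that integral tends to zero by the Riemann–Lebesgue lemma. If it equals a constant $c$, then $F(\theta-c)=F(\theta)$ on the arc, hence everywhere. In that case $c\in(2\pi/k)\mathbb Z$, the arc is $J+c$, and $e^{imc}=1$. All $k$ such translates of $J$ occur.

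Since $J$ and $\chi$ are arbitrary, $\sum_{j=1}^k\Phi_l(\theta+2\pi j/k)=0$ almost everywhere. In terms of Fourier coefficients,
$$\widehat\Phi_l(q)=0\qquad\text{for all }l\ge0,\ q\in k\mathbb Z. \tag{12}$$

*Step 3: The Galerkin method.* Here (12) says that $B_ld_j=0$ whenever $k\mid l+j$. Therefore $B_l^2=\sum_jB_ld_jA_{l+j}=0$ for all $l$. This gives $A=D^{-1}\cdot B=0$, a contradiction.

*Step 4: Collocation.* Now $\widehat\Phi_l(q)=\sum_jd_jB_{l+|q-l-j|}$, so
$$\widehat\Phi_l(q)=C_{2l-q}\quad(q\le l),\qquad\widehat\Phi_l(l+1)=B_{l+1}-B_{l-1}+C_{l-1}\quad(l\ge1). \tag{13}$$
Taking $q=0$ and $q=-k$ gives $C_{2l}=C_{2l+k}=0$ for all $l\ge0$.

If $k$ is odd, then $C_n=0$ for all $n\ge k$, and the same holds for $A=D^{-2}\cdot C$. Thus $A=(1,0,0,\dots)$ and $C_0=1$, a contradiction.

If $k$ is even, then $A$ is supported on even indices. The relations $C_{2l}=0$ then say that $H_1\cdot A=0$, where $H_1(z)=D(z)^2+D(-z)^2$. We find a second function $H_2$ with $H_2\cdot A=0$ that shares no zero with $H_1$ in the disc.

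- If $k=2$, the second formula in (13) gives $B_{l+1}=B_{l-1}$ for odd $l$. Since $B_n\to0$, all the even terms of $B$ vanish. Take $H_2(z)=D(z)+D(-z)$. A common zero of $H_1$ and $H_2$ would be a zero of $D$.
- If $k\ge4$, take $H_2(z)=H_1(e^{2\pi i/k}z)$. Since $A$ is supported on multiples of $k$, we have $(H_2\cdot A)_n=e^{-2\pi in/k}(H_1\cdot A)_n=0$. A zero of $H_1$ satisfies $((1-z)/(1+z))^{2(\alpha-\beta)}=-1$, so it is nonzero and purely imaginary. Rotation by $2\pi/k$ moves such a point off the imaginary axis.

By [6, Theorem 15.15], there are holomorphic $G_1,G_2$ in the disc with $G_1H_1+G_2H_2=1$. Hence $A=0$, a contradiction. ∎

### 3.3. Proof of Theorem 2

The first inequality follows from $W_1\le\|f-g_N\|_2$. For the second, note that $\|g_n\|_\infty\le n^{O(1)}\|f\|_2$. By orthogonality,
$$\|g_{n+1}-g_n\|_2^2=\int t^2\,d(\nu_{n+1}-\nu_n)(t)\le n^{O(1)}\|f\|_2\,W_1(\nu_n,\nu_{n+1}).$$
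If $0<c<\Gamma_1$, summing over $n\ge N$ gives $\|f-g_N\|_2^2\lesssim e^{-cN}$. ∎

### 3.4. Proof of Theorem 3

On the line, the monotone coupling is optimal for every $p$, so $W_p^p\le W_1W_\infty^{p-1}$. Since $\Gamma_\infty\ge\gamma$, it suffices to treat $p=1$.

*Step 1: Reduction.* Let $\Pi_N^x$ act in the variable $x$ only. All fibers in the other directions are easy. By compactness, $\|g_N-\Pi_N^xf\|_\infty$ has rate greater than $\gamma$, so we may replace $g_N$ by $\Pi^x_Nf$. As in (7), write
$$e=f-\Pi_N^xf=\sum_{n\ge N}p_n(x)r_n(x,y,w).$$
By (9), $e\to0$ uniformly in a complex neighborhood of $\Omega$. Kantorovich duality and the fundamental theorem of calculus give
$$W_1\le\sup\Big|\int\psi(h)\,e\,d\varrho\Big| ,$$
where the supremum is over continuous $\psi$ with $|\psi|\le1$, and over $h=f-\tau e$ with $0\le\tau\le1$. We will find $\gamma'>\gamma$ such that
$$\Big|\int\psi(h)p_nr_n\,d\varrho\Big|\lesssim e^{-\gamma'n}, \tag{14}$$
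uniformly in $\psi$, $\tau$, large $N$ and $n\ge N$. Summing over $n$ then proves the theorem.

*Step 2: Complex level curves.* We may assume that $\partial_yf>0$ on $\ell$. Put $H(\theta,y)=h(\cos\theta,y,w)$. By (3), we can choose $0<\lambda<1/L$ and decrease $\delta$ so that, for large $N$,
$$|\partial_\theta H|\le\lambda\operatorname{Re}\partial_yH,\qquad \operatorname{Re}\partial_yH\gtrsim1,$$
whenever $|\operatorname{Im}\theta|$, $|y-y_0|$ and $|w-w_0|$ are at most $\delta$. We also require $\delta<\min(\gamma/2,1-|y_0|)$.

For $x\in E_\delta$, the map $y\mapsto h(x,y,w)$ is then injective on the disc $|y-y_0|<\delta$. Fix real $t$ and $w$. Let $Y(x)$ be the solution of $h(x,Y,w)=t$ in this disc, when there is one. It is holomorphic on the open subset of $E_\delta$ where it is defined, with uniformly bounded derivative.

The function $H$ is real both at $(\theta,Y)$ and at $(\operatorname{Re}\theta,\operatorname{Re}Y)$. Integrating along the segment between these points gives
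$$\operatorname{Im}\theta\int_0^1\operatorname{Re}\partial_\theta H+\operatorname{Im}Y\int_0^1\operatorname{Re}\partial_yH=0 .$$
Therefore
$$|\operatorname{Im}Y(\cos\theta)|\le\lambda|\operatorname{Im}\theta|. \tag{15}$$

*Step 3: Cutoffs.* Let $\chi(y,w)$ be a smooth function of real variables, supported within distance $\delta/2$ of $(y_0,w_0)$ and equal to $1$ on a smaller open ball. Let $K$ be the complement of that ball in $[-1,1]^{d-1}$. The fibers over $K$ are easy. By compactness and (9), there is $\eta>0$ such that
$$|r_n(x,y,w)|\lesssim e^{-(\gamma+\eta)n}\qquad\text{if }x\in E_\gamma,\ (\operatorname{Re}y,w)\in K,\ |\operatorname{Im}y|\le\eta. \tag{16}$$
So it suffices to prove (14) with the factor $\chi$ inserted.

Choose $0<b<b'<\delta$ with $L\lambda b'<b$ and $\lambda b'<\min(\eta,\delta/4)$. Let $\chi_0\in C_c^\infty(E_{b'})$ equal $1$ on $E_b$. Let $\rho$ be the density of the $y$-marginal of $\varrho$, which is holomorphic on the disc. Define
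$$G(x)=\chi_0(x)\,\chi(\operatorname{Re}Y,w)\,\frac{r_n(x,Y,w)\rho(Y)}{\partial_yh(x,Y,w)}$$
where $Y=Y(x)$ exists, and $G=0$ elsewhere. By (15), $|Y-y_0|\le3\delta/4$ wherever $G\ne0$. Thus $G$ is supported in a compact subset of the domain of $Y$, and $G\in C_c^\infty(\mathbb C)$.

*Step 4: The estimate.* Change variables from $y$ to $t=h(x,y,w)$. The integral in (14), with $\chi$ inserted, becomes an integral over $w$ and over a bounded range of $t$ of $\psi(t)$ times
$$\int_{-1}^1p_nG\,d\varrho(x)=-\frac1\pi\int_{\mathbb C}q_n\,\bar\partial G\,dA .$$
This equality is the Cauchy–Pompeiu formula. Only the two cutoffs contribute to $\bar\partial G$.

When the derivative falls on $\chi$, the bound (16) applies. Moreover $\int_{E_{b'}}|q_n|\,dA\lesssim1$, because $\int|p_n|d\varrho\le1$. This term is $O(e^{-(\gamma+\eta)n})$.

When the derivative falls on $\chi_0$, we have $|q_n|\lesssim e^{-bn}$. Fix $b''\in(L\lambda b',b)$. Since $|\operatorname{Im}Y|\le\lambda b'$, the extension hypothesis and (9) give $|r_n|\lesssim e^{-(\gamma-b'')n}$. This term is $O(e^{-(\gamma+b-b'')n})$, and (14) follows. ∎

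### 3.5. Proof of Theorem 4

(i) Fix any $L>0$. For complex $y$ sufficiently close to $y_0$,
$$\operatorname{Re}\xi(y)\ge\cosh\gamma-O(|\operatorname{Im}y|^2)\ge\cosh(\gamma-L|\operatorname{Im}y|).$$
So the extension hypothesis of Theorem 3 holds for every $L>0$, and (3) holds when $L$ is small.

(ii) Suppose that $\Gamma_1>\gamma$, and replace $g_N$ by $\Pi_N^xf$ as above. By Lemma 7, the sequence
$$I_N=\int\psi_N(f)\,p_Nr_N\,d\varrho$$
has rate greater than $\gamma$ whenever the $\psi_N$ are uniformly bounded and $\operatorname{Lip}(\psi_N)=O(N)$.

The easy fibers and the holomorphic part of $f$ contribute to $r_N$ only terms of rate greater than $\gamma$. We may therefore restrict to a small interval $|y-y_0|<\delta$ and replace $r_N$ by the contribution of the pole,
$$\tilde r_N=\frac{U(\xi(y),y)}{p_N(\xi(y))}\,\Lambda_N(x,y).$$
Here $\Lambda_N=1/(\xi(y)-x)$ for collocation. For the Galerkin method, by (6), $\Lambda_N$ is the average of this function against $p_N^2\,d\varrho(x)$. In both cases $\Lambda_N\approx1$, with uniformly bounded gradient.

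Let $F(\theta,y)=f(\cos\theta,y)$, and let $(\cos\theta_0,y_0)$ be the zero of $\partial_yf$ in the statement. Let $\vartheta$ be the local inverse of $F(\cdot,y_0)$ with $\vartheta(t_0)=\theta_0$. For $\chi\in C_c^\infty(\mathbb R)$, take
$$\psi_N(t)=\chi\big(\sqrt N(\vartheta(t)-\theta_0)\big)e^{-iN\vartheta(t)} .$$
The integral $I_N$ localizes near the finitely many $\theta_1\in\mathbb T$ with $F(\theta_1,y_0)=t_0$. None of them is $0$ or $\pi$, because $t_0$ is a regular value. Thus (5) holds uniformly near them. The phase of the integrand is $N\varphi$, where $\varphi=\theta-\vartheta(F(\theta,y))$.

Near each $\theta_1$, substitute $\theta=\theta_1+u/\sqrt N$ and $y=y_0+v/\sqrt N$. By (4), for some $c>0$,
$$e^{\gamma N}\tilde r_N=\lambda_Ne^{-cv^2}+o(1),\qquad|e^{\gamma N}\tilde r_N|\lesssim e^{-cv^2/2},$$
where the $\lambda_N$ are numbers with $|\lambda_N|\approx1$. The integrand is supported in $|u|\lesssim1+|v|$, so dominated convergence applies. Also,
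$$N\varphi=N\varphi(\theta_1,y_0)+\sqrt N\,\nabla\varphi(\theta_1,y_0)\cdot(u,v)+Q(u,v)+o(1)$$
for a real quadratic form $Q$.

If $\theta_1=-\theta_0$, then $\partial_\theta\varphi(\theta_1,y_0)=2$. If $\theta_1\ne\pm\theta_0$, then $\partial_y\varphi(\theta_1,y_0)\ne0$ by hypothesis. By the Riemann–Lebesgue lemma, these points contribute $o(N^{-1}e^{-\gamma N})$.

At $\theta_1=\theta_0$, both $\varphi$ and $\nabla\varphi$ vanish. The contribution is a nonzero constant times
$$\lambda_NN^{-1}e^{-\gamma N}\Big(\iint\chi(u)e^{iQ(u,v)-cv^2}dv\,du+o(1)\Big).$$
The Gaussian integral in $v$ is nonzero at $u=0$. Hence the double integral is nonzero for a bump function $\chi$ concentrated near $0$. Then $|I_N|\gtrsim N^{-1}e^{-\gamma N}$, a contradiction. ∎

### 3.6. Proof of Theorem 5

Variables on which $f$ does not depend change nothing. It is therefore enough to take $d=2$ here and $d=4$ in Theorem 6. Both proofs use a family of functions for which the Wasserstein rate is determined by moment errors.

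**Lemma 8.** *Let $\varrho$ be uniform, and let $u$ be analytic on $[-1,1]^{d-1}$ with $\|u\|_\infty<1$. Put*
$$f=s+\tfrac12(1-s^2)u,\qquad u_N=\Pi_Nu,\qquad M_k=\mathbb Eu^k-\mathbb Eu_N^k,$$
*where $s$ is the last variable. Then $\gamma(f)=\gamma(u)$, and $\Gamma_p(f)=\operatorname{rate}\sum_{k\ge1}|M_k|$ for all $1\le p\le\infty$.*

*Proof.* For $N\ge3$ we have $g_N=s+\frac12(1-s^2)u_N$, which gives the first assertion.

For a number $u\in(-1,1)$, the map $s\mapsto t=s+\frac12(1-s^2)u$ is an increasing bijection of $[-1,1]$. Its derivative is $1-us=(1-2ut+u^2)^{1/2}$. By the generating function of the Legendre polynomials $P_k$, the density of $\mu$ is
$$\tfrac12\,\mathbb E(1-2ut+u^2)^{-1/2}=\tfrac12\sum_{k\ge0}(\mathbb Eu^k)P_k(t),$$
and it is at least $1/4$. The same holds for $\nu_N$ with $u_N$ in place of $u$, once $N$ is large.

Since $|P_k|\le1$, the distribution functions differ by at most $\sum|M_k|$. Hence the quantile functions differ by at most four times this, and $W_\infty\le4\sum|M_k|$.

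Conversely, $\int P_k\,d(\mu-\nu_N)=M_k/(2k+1)$ and $|P_k'|\le k^2$, so $|M_k|\le3k^3W_1$. Also $|M_k|\le2\lambda^k$ for a fixed $\lambda<1$. Splitting the sum at $k=N^2$ gives $\sum|M_k|\lesssim N^8W_1+\lambda^{N^2}$. ∎

Now let $u$ depend on one variable, and suppose that it is holomorphic with $|u|<1$ in $E_b$. We claim that
$$\Gamma_p(f)\ge\gamma(u)+b. \tag{17}$$
Write $e=u-u_N=\sum_{n\geq N} p_nr_n$. By Taylor's formula, $M_k=k\,\mathbb E[u^{k-1}e]+O(k^2\lambda^k\|e\|_2^2)$ for some $\lambda<1$.

Take $b'<b$ and $b'\le a'<\gamma(u)$, and enlarge $\lambda<1$ so that $|u|\le\lambda$ on $E_{b'}$. The polynomial $p_n$ is orthogonal to all polynomials of lower degree. Bernstein's theorem and (9) therefore give
$$|\mathbb E[p_nr_nu^{k-1}]|\lesssim e^{-b'n}\sup_{E_{b'}}|r_nu^{k-1}|\lesssim\lambda^ke^{-(a'+b')n}.$$
Summing over $n$ and $k$ proves (17).

For $\kappa=1$, take $f=1/(\cosh a-x)$ and apply Theorem 1.

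For $1<\kappa<2$, put $b=(\kappa-1)a$, $c=\cosh a-\cosh b$, and $u=c/(\cosh a-x)$. Then $\gamma(u)=a$ and $|u|<1$ in $E_b$, so $\Gamma_p\ge\kappa a$. On the other hand,
$$\sum_{k\ge1}\frac{M_k}k=\mathbb E\log\frac{1-u_N}{1-u}=\mathbb E\frac e{1-u}+O(\|e\|_2^2),\qquad\frac u{1-u}=\frac c{\cosh b-x}.$$
For the Galerkin method and for collocation, respectively, the main term equals
$$c^2\sum_{n\ge N}q_n(\cosh a)q_n(\cosh b)\qquad\text{and}\qquad\frac{c\,q_N(\cosh b)}{p_N(\cosh a)} .$$
Both are $\approx e^{-\kappa aN}$, while the remainder has rate at least $2a$. By Lemma 8, $\Gamma_p\le\kappa a$.

For $\kappa=2$, take
$$u(x)=\frac12\int_0^1\frac{\tau\,d\tau}{\cosh a+\tau-x}.$$
Then $|u|\le1/2$ in $E_a$, so $\Gamma_p\ge\gamma+a\ge2a$ for both methods. For collocation,
$$M_1=\frac12\int_0^1\tau\,\frac{q_N(\cosh a+\tau)}{p_N(\cosh a+\tau)}\,d\tau$$
has rate $2a$. Thus $\Gamma_p=2a$ for collocation, and $\gamma=a$. Theorem 2 now gives $\Gamma_p=2a$ for the Galerkin method. ∎

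### 3.7. Proof of Theorem 6

We build a function $u(x,y,w)$ from plane waves and apply Lemma 8. Interpolation can distort a plane wave completely, but it preserves its mean square. This removes the non-oscillating quadratic term from every moment error. We choose the amplitudes of the waves so as to remove the linear term.

*Step 1: Construction.* Put $a=\operatorname{arcsinh}\sigma$ and $b=\operatorname{arcsinh}4\sigma$. For $j\ge1$, let
$$n_j=5\pi\cdot20^j,\qquad\epsilon_j=2^{-j-2}e^{-\sigma n_j},\qquad V_j(\eta,w)=\sum_{r<j}\epsilon_rZ_r(w)\cos(n_r\eta).$$
Let $\langle\cdot\rangle$ denote the average over $w\in[-1,1]$ and over $\eta$ modulo $2/5$. Inductively, choose a real polynomial $Z_j$ of degree at most $n_j/5$ with $\|Z_j\|_\infty=1$ such that
$$\langle V_j^kZ_je^{\pm in_j\eta}\rangle=0,\qquad0\le k\le n_j/5. \tag{18}$$
The case $k=0$ is automatic, and $V_j$ is even in $\eta$. So (18) consists of $\lfloor n_j/5\rfloor$ homogeneous real linear equations in $\lfloor n_j/5\rfloor+1$ unknowns, and $Z_j$ exists. Define
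$$u(x,y,w)=V_\infty(\eta,w),\qquad\eta=x+y/5 .$$

For $w\in[-1,1]$, each $V_j$ is bounded by $1/4$ in the strip $|\operatorname{Im}\eta|\le\sigma$. Also $|Z_j|\le e^{bn_j/5}\le e^{\sigma n_j}$ on $E_b$. Hence $u$ extends with bound $1/4$ to $E_a$ along the $x$-fibers, and to $E_b$ along the other fibers. On the other hand, the functions
$$\int_{-1}^1u\,e^{-in_jy/5}\,dy=\epsilon_jZ_j(w)e^{in_jx}$$
have no common bound for $x$ in any Bernstein ellipse larger than $E_a$. By (2), $u$ is analytic and $\gamma(u)=a$.

*Step 2: Only one wave matters.* Call a uniform error *negligible* if it is at most $N^{O(1)}e^{-bN}$. Interpolation in $y$ and $w$ causes negligible errors. Since $|e^{inx}|\le e^{n\sinh c}$ on $E_c$, for each fixed $c>0$ we have
$$\|e^{inx}-\Pi_N^xe^{inx}\|_\infty\le N^{O(1)}e^{n\sinh c-cN}, \tag{19}$$
uniformly in $n>0$.

Let $j$ be the last index with $n_j<4N$. The later waves and their interpolants are negligible, because $b\le4\sigma$. The earlier waves have $n_r<N/5$, so their interpolation errors are negligible by (19) with $c=1$.

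We now drop the index $j$. Up to negligible errors, $u$ and $u_N$ equal
$$\tilde u=V+\epsilon Z\operatorname{Re}e^{in\eta},\qquad\tilde u_N=V+\epsilon Z\operatorname{Re}\big(\omega(x)e^{in\eta}\big),\qquad\omega:=e^{-inx}\,\Pi_N^xe^{inx}.$$
Put $\Lambda=\|\omega\|_\infty$, so that $1\le\Lambda\le N^{O(1)}$. By (19) with $c=a$, we have $\epsilon\Lambda\le1/4$ for large $N$. All four functions $u,u_N,\tilde u,\tilde u_N$ are then bounded by $1/2$. Passing to $\tilde u$ and $\tilde u_N$ therefore changes $\sum|M_k|$ negligibly.

The polynomial $|\Pi_N^xe^{inx}|^2$ has degree at most $2N-2$ and equals $1$ at the Gauss points. Hence
$$\mathbb E|\omega|^2=1. \tag{20}$$

*Step 3: The moments.* Modulo $2/5$, the variable $\eta$ is uniform and independent of $(x,w)$. Expanding the powers gives
$$\mathbb E\tilde u_N^k-\mathbb E\tilde u^k=\sum_{l=1}^k\binom kl2^{-l}\sum_{r=0}^l\binom lrT_{l,r},$$
where, with $m=l-2r$,
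$$T_{l,r}=\epsilon^l\,\langle V^{k-l}Z^le^{imn\eta}\rangle\;\mathbb E[\omega^{l-r}\bar\omega^r-1].$$
The last factor is at most $l\Lambda^{l-1}\|\omega-1\|_\infty$ in modulus. Shifting the contour in $\eta$ bounds the middle factor by $4^{-(k-l)}e^{-\sigma n|m|}$. Moreover, $\epsilon^l\Lambda^{l-1}\le4^{-l}\Lambda^3e^{-\sigma n\min(l,4)}$. Whenever $l+|m|\ge4$, it follows that
$$|T_{l,r}|\le k\,2^{-(k-l)}4^{-l}\,\Lambda^3e^{-4\sigma n}\|\omega-1\|_\infty. \tag{21}$$

The remaining cases are $(l,m)=(2,0)$ and $l=1$. In the first, $T_{l,r}=0$ by (20). In the second, $T_{l,r}=0$ by (18) unless $k-1>n/5$. For such $k$ we have $2^{-(k-1)}\le e^{-4\sigma n}$, because $\sigma\le1/30$. So (21) holds in every case.

Summing, and using (19) with $c=b$, we obtain
$$|\mathbb E\tilde u_N^k-\mathbb E\tilde u^k|\le k(3/4)^k\,N^{O(1)}e^{-bN},$$
uniformly in $k$. By Lemma 8, the function $f=s+\frac12(1-s^2)u$ has $\gamma=a$ and $\Gamma_p\ge b$. ∎

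## 4. Examples and consequences for uncertainty quantification

### 4.1. One random parameter

The numerical example in [7] is $f(x)=x/2+\tanh9x$. Its nearest poles are at $\pm i\pi/18$, so Theorem 1 gives $\Gamma_p=\operatorname{arcsinh}(\pi/18)$, which is about $0.174$. Between $N=4$ and $N=120$ this rate corresponds to about $8.7$ orders of magnitude, in line with the eight reported there.

### 4.2. The two rational functions

For both functions in (1), the pole in $x$ is at $\xi(y)=(5+y^2)/4$. Its minimum is $\xi(0)=5/4=\cosh\log2$. For $x\in[-1,1]$, the poles in $y$ are imaginary and have modulus at least $1$, whereas $\sinh\log2=3/4$. Hence $\gamma=\log2$, and $y=0$ is the only hard fiber. On this fiber both functions equal $1/(5-4x)$, which has positive derivative, and
$$\partial_yf_1=\frac1{5-4x},\qquad\partial_yf_2=\frac x{5-4x}.$$
Theorem 4(i) applies to $f_1$. Theorem 4(ii) applies to $f_2$ with $t_0=1/5$.

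Now perturb the numerator and the denominator slightly among real polynomials of any fixed degree. By Rouché's theorem, for $|y|\le2$ the denominator still has exactly one zero $\xi(y)$ in $|x|<3$. This zero is real for real $y$, and it has a unique minimum on $[-1,1]$, which is interior and nondegenerate. The other hypotheses persist by continuity, since the zero of $\partial_yf_2$ is simple. Thus each of the alternatives $\Gamma_1>\gamma$ and $\Gamma_1=\gamma$ holds on a nonempty open set of rational functions.

### 4.3. Open questions

For the Galerkin method with uniform inputs, Theorems 1, 2 and 5 determine all possible ratios $\Gamma_p/\gamma$ with $0<\gamma<\infty$. They form the set $\{1\}$ when $d=1$ and the interval $[1,2]$ when $d\ge2$.

For collocation with $d\ge2$, we do not know whether the ratio is bounded. We also do not know whether it can exceed $2$ when $d=2$ or $d=3$. Finally, Theorem 1 assumes that $f$ is analytic, and Theorem 2 removes this assumption only for the Galerkin method. Whether exponential convergence of the collocation measures forces a smooth $f$ to be analytic remains open.
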